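\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,textheight=9in,textwidth=7in]{geometry}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Remark}[Lemma]{Remark}
\newtheorem{Example}[Lemma]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{center}
{\Large\bf Root-exponential convergence of inverse power methods\\ at pointwise spectral values of unknown type}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how accurately $n$ steps of the inverse power method for an analytic matrix pencil determine the pointwise spectral values nearest to a reference point. We assume that these values are tempered: at each of them, the inverse of the pencil continues with power-law growth to a quadratic domain on the Riemann surface of the logarithm. This allows for arbitrary real exponents, logarithms, infinite monodromy, and several values at the same distance. For generic starting vectors and in exact arithmetic, we recover a nearest spectral value with error $O(e^{-c\sqrt n})$, without restarts and without knowing its type. Given a compatible conformal chart of slope $\tau$, the error is at most $\exp(-(2-o(1))\sqrt{\tau n})$. If the chart covers the closed disk of convergence, minus the singular point, and a quadratic domain, then no algorithm that uses the Taylor coefficients up to order $n$ improves the constant $2$ for all compatible pencils. The results apply at the edge of the essential spectrum of a family of algebraically decaying pulses.
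\end{abstract}

\section{Introduction}

Whether a localized perturbation of a nonlinear wave grows in a fixed window of space is decided by the singularities of the resolvent kernel in the spectral parameter \cite{HS,ZH}. These \emph{pointwise spectral values} include eigenvalues, resonances, and branch points. In one space dimension, they can be described as singularities of $\iota(\lambda)^{-1}$, where the columns of the matrix $\iota(\lambda)$ span the solutions that decay at $-\infty$ and at $+\infty$.

Scheel \cite{S} introduced an inverse power method that finds the spectral value nearest to a reference point from the Taylor expansion of $\iota$ at that point. His convergence results assume that this value is unique, and that it is either a pole \cite[Props.~3.1, 3.3]{S} or a branch pole of order two, where $\iota^{-1}$ behaves like $(\lambda-\lambda_*)^{-1/2}$ \cite[Prop.~3.7]{S}. In the second case the error after $n$ steps is of order $1/n$. Other algebraic branch points, and an acceleration by restarts from new expansions, are discussed in \cite[Rem.~3.8]{S}.

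Both assumptions fail in natural situations. For real problems and real reference points, nonreal spectral values come in equidistant pairs. For waves with algebraic tails, logarithms and irrational powers appear at the edge of the essential spectrum \cite{SS}. The inverse of a pencil as simple as $1+\lambda^{\sqrt2}$ has infinitely many linearly independent branches. We therefore ask:
\begin{center}
\emph{How accurately do $n$ iterates determine a nearest spectral value whose type is unknown?}
\end{center}

We answer this question for \emph{tempered} spectral values. These are defined by a domain of continuation and a growth bound, with no local expansion assumed, and they include all cases treated in \cite{S}. Our first contribution is a Rayleigh quotient iteration that processes the first $n$ inverse power iterates. If all nearest spectral values are tempered and the starting vector is generic, it finds one of them with error at most $\exp(-(2-o(1))\sqrt{\tau n})$ (Theorem~\ref{t:main}). Here $\tau$ is the slope of a conformal chart on which $\iota^{-1}$ can be continued, and the method also requires a sufficiently large integer parameter. Both can be selected from the data, with error $O(e^{-c\sqrt n})$ (Theorem~\ref{t:free}). Our second contribution is a matching lower bound. For charts with sufficiently large image, no algorithm using the same Taylor coefficients can improve the exponent $\frac12$ or the constant $2$ on the class of compatible pencils (Theorem~\ref{t:low}).

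Several ingredients have a history. Composing a truncated series with a uniformizing map was shown by Costin and Dunne \cite{CD} to be optimal for reconstructing a function on a \emph{known} Riemann surface. They also propose using such maps to detect unknown singularities. Ba\c{s}ar, Dunne, and Yin \cite{BDY} update the position of a singularity inside a conformal map iteratively and demonstrate the gain numerically. Extrapolation methods \cite{PF,VV} locate singularities from asymptotic expansions of the coefficients, which need not exist here. Quadratic domains, and the Phragm\'en--Lindel\"of argument that excludes flat functions on them, come from Ilyashenko's work on limit cycles \cite{I}. We are not aware of an earlier root-exponential bound for the position of a singularity in this generality, or of a matching lower bound.

\paragraph{Outline.} We introduce tempered spectral values and charts in \S\ref{s:2}. In \S\ref{s:3} we state the algorithm and prove the upper and lower bounds. We remove the parameters in \S\ref{s:4}, treat algebraically decaying waves in \S\ref{s:5}, and close with a discussion in \S\ref{s:6}.

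\section{Tempered spectral values of nonlinear eigenvalue problems}\label{s:2}

\subsection{Pencils, iterates, and quadratic domains}

We place the reference point at $0$. Let $\iota(\lambda)=\sum_k\iota_k\lambda^k\in\C^{N\times N}$ converge near $0$, with $\iota_0$ invertible. We assume that the Taylor series of $\iota^{-1}$ has finite radius of convergence $M$, and write $\Sigma$ for the set of its singular points on $|\lambda|=M$. These are the nearest spectral values. They may lie beyond the radius of convergence of $\iota$.

Started on the sequence $(f,0,0,\ldots)$ with $f\in\C^N$, the inverse power method of \cite{S} produces the first components
\begin{equation}\label{e:it}
u_0=f,\qquad u_k=-\iota_0^{-1}\sum_{j=1}^k\iota_ju_{k-j},\qquad\text{so that}\quad F(\lambda):=\sum_{k\ge0}u_k\lambda^k=\iota(\lambda)^{-1}\iota_0f .
\end{equation}
Let $\Sigma_f\subset\Sigma$ be the set of singular points of $F$ on $|\lambda|=M$. The vectors $f$ for which $F$ is regular at a given point of $\Sigma$ form a proper subspace. Hence $\Sigma_f\neq\emptyset$ for all $f$ outside a proper subspace.

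Given $\lambda_*\in\Sigma$, we use the coordinate $w$ defined by $\lambda=\lambda_*(1-e^{-w})$. The segment $[0,\lambda_*)$ becomes $[0,\infty)$, and the disk $|\lambda|<M$ becomes
\[
U=\{w:\ |\Im w|<\pi/2,\ 2e^{\Re w}\cos(\Im w)>1\}.
\]
A \emph{quadratic domain} is a set
\[
Q_R=\{w:\ \Re w>R(1+|\Im w|^{1/2})\},\qquad R\ge1 .
\]
We have $|w|\le2(\Re w)^2$ in $Q_R$, and $U\cap Q_R$ is connected. Every translate and every positive dilate of a quadratic domain contains another one.

\begin{Definition}[Tempered spectral values]\label{d:temp}
We call $\lambda_*\in\Sigma$ \emph{tempered} if, for some $R$ and some $B\ge0$, the function $\iota(\lambda_*(1-e^{-w}))^{-1}$ extends analytically to $U\cup Q_R$ and is $O(e^{B\Re w})$ in $Q_R$.
\end{Definition}

This holds, for instance, if $\iota^{-1}$ continues to the universal cover of a punctured disk around $\lambda_*$ and is $O(|\lambda-\lambda_*|^{-B})$ there. Tempered points are isolated in the compact set $\Sigma$, so $\Sigma$ is finite if all its points are tempered.

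\begin{Lemma}[Powers and logarithms]\label{l:log}
Put $\omega=1-\lambda/\lambda_*$. Suppose that near $\lambda_*\in\Sigma$ the entries of $\iota$, or those of $\iota^{-1}$, are quotients of finite sums of terms $\omega^\alpha(\log\omega)^ka(\omega)$, with $\alpha\in\R$, $k\in\{0,1,\ldots\}$, and $a$ analytic at $0$. Then $\lambda_*$ is tempered.
\end{Lemma}
\begin{proof}
Such quotients form a field, so by Cramer's rule we may assume the hypothesis for $\iota^{-1}$. A nonzero sum can be rearranged as $\sum_\gamma e^{-\gamma w}p_\gamma(w)$, where $\gamma$ runs through a discrete set bounded below and the $p_\gamma$ are polynomials of bounded degree. Since $|w|\le2(\Re w)^2$, the first nonzero term dominates as $w\to\infty$ in $Q_1$. The sum then equals $ce^{-\gamma w}w^k(1+o(1))$ with $c\ne0$. Both it and its reciprocal are therefore analytic and $O(e^{B\Re w})$ in $Q_R$, for large $R$ and $B$.
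\end{proof}

In particular, poles and algebraic branch points of all orders are tempered.

\subsection{Charts}

We identify the disk $|z|<1$ with $H=\{\Re s>\frac12\}$ through $s=1/(1-z)$.

\begin{Definition}[Charts]
A \emph{chart of slope} $\tau>0$ is an analytic map $\psi:H\to\C$, real on the real axis, with $\psi(1)=0$ and
\[
\inf\Re\psi'>0,\qquad \sup|\psi'|<\infty,\qquad \inf\Re\psi>-\infty,\qquad \lim_{|s|\to\infty}\psi'(s)=\tau .
\]
We set $\varphi(z)=1-e^{-\psi(s)}$. The chart is \emph{compatible} with $\lambda_*$ if the germ $\iota(\lambda_*\varphi(z))^{-1}$ extends analytically to $|z|<1$ and is $O(e^{B\Re\psi(s)})$ there for some $B\ge0$.
\end{Definition}

The simplest chart is $\psi(s)=\tau(s-1)$, with $\varphi(z)=1-e^{-\tau z/(1-z)}$. Since $H$ is convex, every chart satisfies
\begin{equation}\label{e:lip}
c|s-s'|\le|\psi(s)-\psi(s')|\le C|s-s'|,\qquad \psi(s)=\tau s+o(|s|),
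\end{equation}
where $o(|s|)$ denotes a term bounded by $\eps|s|+C_\eps$ for every $\eps>0$. Thus $\psi$ is univalent and maps $[1,\infty)$ onto $[0,\infty)$. The image of a disk in $H$ with center $s$ and radius $r$ contains the disk with center $\psi(s)$ and radius $cr$.

\begin{Lemma}[Existence of compatible charts]\label{l:chart}
For $L\ge1$ and $\tau_L=e^{-L^2}$, the map
\[
\psi_L(s)=L^{-1}\log s+L\sqrt{\tau_L}\,(\sqrt s-1)+\tau_L(s-1)
\]
is a chart of slope $\tau_L$. For large $L$, it maps $\{\Re s>1/\tau_L\}$ into any given quadratic domain, and it is compatible with any given tempered spectral value.
\end{Lemma}
\begin{proof}
The chart properties are immediate, with $\Re\psi_L'\ge\tau_L$. Put $\xi=\tau_Ls$ and let $L$ be large. If $|\xi|\ge L^{-4}$, then $\log|s|\ge L^2-4\log L$ and $\Re\sqrt\xi\ge\sqrt{|\xi|/2}$. Therefore
\[
\Re\psi_L\ge\tfrac L2\big(1+\sqrt{|\xi|}\big),\qquad |\Im\psi_L|\le L\big(1+\sqrt{|\xi|}\big)^2,
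\]
and $\psi_L(s)\in Q_R$ once $L>16R^2$. If $|\xi|\le L^{-4}$, then $\psi_L(s)$ lies within $O(1/L)$ of $[0,\infty)$. The closed $\frac12$-neighborhood of $[0,\infty)$ is contained in $U$, and apart from a compact set it is contained in $Q_R$. Compatibility follows.
\end{proof}

\subsection{Growth exponents}

We use the following form of the Ahlfors--Heins theorem \cite{AH}; see also \cite{E}. \emph{Let $u\not\equiv-\infty$ be subharmonic and nonpositive in $\Re s>0$, and let $\alpha=\sup u(s)/\Re s$. Then $u(x)/x\to\alpha$ as $x\to+\infty$ outside a set $E$ with $\int_Edx/x<\infty$.} We write $\lim^*$ for limits outside such a set. For each $\eps>0$ and all large $X$, the interval $[(1-\eps)X,X]$ is not contained in $E$.

Let $\psi$ be a chart, and let $g\not\equiv0$ be an analytic vector function on a half-plane $\Re s>a\ge1$ with $|g|\le Ce^{B\Re\psi}$. Applying the theorem to $\log|g|-B\Re\psi-\log C$, we find a \emph{finite} number $\sigma=B+\alpha/\tau$ such that
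\begin{equation}\label{e:AH}
\log|g(s)|\le\sigma\tau\Re s+o(|s|)\quad(\Re s>a),\qquad {\lim_{x\to\infty}}^{\!*}\ \frac{\log|g(x)|}{x}=\sigma\tau .
\end{equation}

Now fix a tempered $\lambda_*\in\Sigma_f$ and a compatible chart. With $D=\lambda\partial_\lambda$, define
\[
h_j(w)=(D^jF)(\lambda_*(1-e^{-w})),\qquad g_j=h_j\circ\psi,\qquad \sigma_j=\limsup_{x\to+\infty}\frac{\log|h_j(x)|}x .
\]
The exponents $\sigma_j$ do not depend on the chart. We have $h_{j+1}=(e^w-1)h_j'$, and $h_j\not\equiv0$ since $F$ is not constant. Cauchy's estimate and \eqref{e:lip} give, by induction,
\begin{equation}\label{e:crude}
|g_j(s)|\le C_j\,d(s)^{-j}e^{(B+j)\Re\psi(s)},\qquad d(s)=\min\{1,\Re s-\tfrac12\}.
\end{equation}
Hence \eqref{e:AH} holds for $g_j$, with $a=1$ and $\sigma=\sigma_j$. In particular, by \eqref{e:lip},
\begin{equation}\label{e:strip}
|h_j(w)|\le e^{(\sigma_j+o(1))x}\qquad\text{for }|w-x|\le7,\quad x\to+\infty .
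\end{equation}
The next lemma is the reason why we need no nondegeneracy assumption.

\begin{Lemma}[Tempered singularities are not flat]\label{l:exp}
We have $\sigma_j>0$ for some $j$. If $\sigma_j>0$, then $\sigma_{j+1}=\sigma_j+1$.
\end{Lemma}
\begin{proof}
Cauchy's estimate and \eqref{e:strip} give $\sigma_{j+1}\le\sigma_j+1$. Integrating $h_j'=h_{j+1}/(e^w-1)$ along the real axis gives $\sigma_j\le\max\{0,\sigma_{j+1}-1\}$. This proves the second claim.

Suppose that $\sigma_j\le0$ for all $j$, and regard $h_0$ as a function of $\omega=e^{-w}$. The derivative $\partial_\omega^jh_0$ is a combination of $h_0,\ldots,h_j$ with coefficients bounded near $\omega=0$. By \eqref{e:strip}, it is $O(|\omega|^{-1/2})$ for $0\le\Im w\le2\pi$. Taylor's formula with integral remainder, taken once around the circle $|\omega|=e^{-x}$, yields
\[
J(x):=h_0(x+2\pi i)-h_0(x)=O(e^{-(j-1/2)x})\qquad\text{for every }j .
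\]
The function $J$ is analytic and $O(e^{B\Re w})$ in a quadratic domain. If $J\not\equiv0$, then Lemma~\ref{l:chart} lets us apply \eqref{e:AH} to $J\circ\psi_L$ on $\Re s>1/\tau_L$, which contradicts this decay. So $h_0$ is single-valued in $\omega$. Being $O(|\omega|^{-1/2})$, it is analytic at $\omega=0$, contrary to $\lambda_*\in\Sigma_f$.
\end{proof}

\section{Inverse power methods at tempered spectral values}\label{s:3}

Fix a chart $\psi$ of slope $\tau$ and an integer $\ell\ge1$. For a trial location $\zeta\in\C$ and a weight $b\in\R$, consider the power series in $z$
\begin{equation}\label{e:Phi}
\Phi_j(z;\zeta,b)=(1-\varphi(z))^b\sum_{k\ge0}k^{\ell+j}u_k\zeta^k\varphi(z)^k,\qquad j=0,1,2,
\end{equation}
where $(1-\varphi)^b=e^{-b\psi}$. Since $\varphi(0)=0$, the coefficients of $z^0,\ldots,z^m$ are polynomials in $\zeta$ that involve only $u_0,\ldots,u_m$. Moreover, $\zeta\partial_\zeta\Phi_j=\Phi_{j+1}$. Let $\langle\cdot,\cdot\rangle_m$ be the Euclidean product of these $m+1$ vector coefficients, linear in the first argument, and let $\|\cdot\|_m$ be the associated seminorm. The \emph{Rayleigh step} is
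\[
\mathcal R_{m,b}(\zeta)=\zeta\exp\left(-\frac{\langle\Phi_0,\Phi_1\rangle_m}{\|\Phi_1\|_m^2}\right).
\]
It is a Gauss--Newton step for making $\|\Phi_0\|_m$ small. A \emph{sweep} with weight $b$ applies $\mathcal R_{m,b}$ successively for $m=\lceil\log n\rceil,\ldots,n-1$. Given $u_0,\ldots,u_n$, we proceed as follows.
\begin{enumerate}
\item Let $P_n(\zeta)=\sum_{k\le n}k^\ell u_k\zeta^k$, and let $\zeta_n^0$ be a point of least modulus with $|P_n(\zeta_n^0)|\ge n$.
\item Sweep from $\zeta_n^0$ with weight $0$, call the result $\zeta^1_n$, and set
$b_n=\big(\log\|\Phi_1(\cdot\,;\zeta_n^1,0)\|_n\big)^2/(4\tau n)-1$.
\item Sweep from $\zeta_n^0$ with weight $b_n$, and call the result $\hat\lambda_n$.
\end{enumerate}

\begin{Theorem}[Convergence to tempered spectral values]\label{t:main}
Assume that all points of $\Sigma$ are tempered and that $\Sigma_f\ne\emptyset$. There is $\ell_0=\ell_0(\iota,f)$ with the following property. For every $\ell\ge\ell_0$ and every chart of slope $\tau$ compatible with all points of $\Sigma$, the algorithm is well defined for large $n$, and
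\[
\dist(\hat\lambda_n,\Sigma)\le\exp\big(-(2-o(1))\sqrt{\tau n}\,\big),\qquad n\to\infty .
\]
\end{Theorem}

\begin{Remark}
\begin{enumerate}
\item Compatible charts exist by Lemma~\ref{l:chart}. The condition on $\ell$ is that $\sigma_\ell>2$ at each point of $\Sigma_f$. If $|F|$ grows like a negative power of the distance to each of these points, as it does generically in the cases of \cite{S}, then $\ell=2$ suffices.
\item For $\varphi(z)=z$, $b=1$, and $\ell=0$, the coefficients of $\Phi_0$ are $u_k\zeta^k-u_{k-1}\zeta^{k-1}$. Making one of them small gives the ratio estimate used in \cite{S}. This choice corresponds to $\psi=\log s$, which has slope zero. At a unique simple pole, the ratio estimate converges geometrically and remains preferable.
\end{enumerate}
\end{Remark}

\subsection{Norms of truncated series}

Fix $\lambda_*\in\Sigma_f$ with $\sigma:=\sigma_\ell>0$. Fix also $b_*\in[0,\sigma]$, and put $\beta=\sigma-b_*\ge0$. In this subsection and in Proposition~\ref{p:step}, terms $o(1)$ refer to the \emph{joint} limit in which $b\to b_*$ and $m\to\infty$, or $b\to b_*$ and $t\downarrow0$. We write
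\[
G_j(z)=\Phi_j(z;\lambda_*,b)=e^{-b\psi(s)}g_{\ell+j}(s),\qquad \mathcal M_j(t)=\max_{|z|\le e^{-t}}|G_j(z)| .
\]
On the disk $|z|\le e^{-t}$, the identity $\Re s-\frac12=(1-|z|^2)/(2|1-z|^2)$ and \eqref{e:lip} give
\begin{equation}\label{e:disk}
|s|\le\frac{1+o(1)}t,\qquad d(s)\ge ct,\qquad \psi(s)=\tau s+o(1/t).
\end{equation}
For every function $G$ analytic on this disk, Parseval's identity gives
\begin{equation}\label{e:pars}
\|G\|_m\le e^{mt}\max_{|z|\le e^{-t}}|G(z)| .
\end{equation}

\begin{Lemma}[Growth of coefficients]\label{l:jet}
For $j=0,1,2$ we have $\log\mathcal M_j(t)=(\tau(\beta+j)+o(1))/t$. Furthermore,
\[
\log\|G_0\|_m\le\big(2\sqrt\beta+o(1)\big)\sqrt{\tau m},\qquad \log\|G_1\|_m=\big(2\sqrt{\beta+1}+o(1)\big)\sqrt{\tau m}.
\]
\end{Lemma}
\begin{proof}
By Lemma~\ref{l:exp}, $\sigma_{\ell+j}=\sigma+j$. At points of the disk with $\Re s>1$, \eqref{e:AH} and \eqref{e:disk} give $\log|G_j|\le\tau(\beta+j)\Re s+o(1/t)$. At points with $\Re s\le1$, \eqref{e:crude} and \eqref{e:disk} give $\log|G_j|\le o(1/t)$. This bounds $\mathcal M_j$ from above. For the lower bound, evaluate $G_j$ at a real $s\le1/(1-e^{-t})$ outside the exceptional set in \eqref{e:AH}, chosen so that $st\to1$.

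Next take $t=\gamma^{-1}\sqrt{\tau/m}$ in \eqref{e:pars}, with $\gamma>0$ fixed. This gives
\[
\log\|G_j\|_m\le\big((\beta+j)\gamma+\gamma^{-1}+o(1)\big)\sqrt{\tau m},
\]
and the infimum over $\gamma$ yields both upper bounds.

The remaining lower bound is a Tauberian argument of Kohlbecker's type \cite{K}. Write $G_1=\sum c_kz^k$, and put $S=\sqrt{(\beta+1)\tau m}$ and $t_0=S/m$. For fixed $\theta>1$ and $i=0,1,2$, we have $\log\mathcal M_1(\theta^it_0)=(\theta^{-i}+o(1))S$. In particular,
\[
\sum_k|c_k|e^{-k\theta t_0}\ge e^{(\theta^{-1}+o(1))S}.
\]
By Cauchy's estimate on $|z|=e^{-t_0}$, the terms with $k>m$ contribute at most $e^{(2-\theta+o(1))S}$. By Cauchy's estimate on $|z|=e^{-\theta^2t_0}$, those with $k<\theta^{-4}m$ contribute at most $e^{(2\theta^{-2}-\theta^{-3}+o(1))S}$. Both $2-\theta$ and $2\theta^{-2}-\theta^{-3}$ are smaller than $\theta^{-1}$. Hence some $k\in[\theta^{-4}m,m]$ satisfies $|c_k|\ge e^{(\theta^{-1}+\theta^{-3}+o(1))S}$. Now let $\theta\downarrow1$.
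\end{proof}

The next lemma describes the effect of moving the trial location. It depends only on the chart, and we use it for both the upper and the lower bound.

\begin{Lemma}[Moving the singularity]\label{l:shift}
Fix $0<\gamma<\rho$. Let $m$ be large, $t=\gamma^{-1}\sqrt{\tau/m}$, and $|\Delta|\le e^{-\rho\sqrt{\tau m}}$. There is an analytic map $z\mapsto\tilde z$ from $|z|\le e^{-t}$ into the unit disk, fixing $0$, such that
\[
\varphi(\tilde z)=e^\Delta\varphi(z),\qquad |\tilde z-z|+|\tilde w-w|\le e^{-(\rho-\gamma+o(1))\sqrt{\tau m}}
\]
uniformly in $z$ and $\Delta$. Here $w$ and $\tilde w$ are the values of $\psi$ at the points of $H$ corresponding to $z$ and $\tilde z$.
\end{Lemma}
\begin{proof}
By \eqref{e:disk}, $|e^w|\le e^{(\gamma+o(1))\sqrt{\tau m}}$. We may therefore define
\[
\tilde w=w-\log\big(1-(e^\Delta-1)(e^w-1)\big).
\]
Then $1-e^{-\tilde w}=e^\Delta(1-e^{-w})$, and $\tilde w-w$ obeys the stated bound. This bound is $o(t)$, while $d(s)\ge ct$. By \eqref{e:lip}, $\tilde w=\psi(\tilde s)$ for a unique $\tilde s\in H$, and $|\tilde s-s|\le C|\tilde w-w|$. Set $\tilde z=1-1/\tilde s$, so that $|\tilde z-z|\le4|\tilde s-s|$.
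\end{proof}

\subsection{Convergence of the Rayleigh steps}

The strict concavity of $\sqrt{\beta+j}$ in $j$ leaves a range of distances in which the term linear in $\log(\zeta/\lambda_*)$ dominates $\Phi_0$. To describe this range, let
\[
\kappa(\beta)=2\big(\sqrt{\beta+1}-\sqrt\beta\big),
\]
which is strictly decreasing, with $\kappa(0)=2$.

\begin{Proposition}[Nested basins]\label{p:step}
Let $\kappa(\beta+1)<\rho<\kappa(\beta)$, and set $\eps_m=e^{-\rho\sqrt{\tau m}}$ and $V_m=\{\lambda_*e^\Delta:|\Delta|\le\eps_m\}$. For all large $m$ and all $b$ close to $b_*$, the map $\mathcal R_{m,b}$ is defined on $V_m$ and maps it into $V_{m+1}$. Moreover, uniformly for $\zeta\in V_m$,
\begin{equation}\label{e:norm}
\log\|\Phi_1(\cdot\,;\zeta,b)\|_m=\big(2\sqrt{\beta+1}+o(1)\big)\sqrt{\tau m}.
\end{equation}
\end{Proposition}
\begin{proof}
Put $A_0=\|G_0\|_m$, $A_1=\|G_1\|_m$, and $A_2=\sup_{\zeta\in V_m}\|\Phi_2(\cdot\,;\zeta,b)\|_m$. We apply Lemma~\ref{l:shift} with $\gamma=(\beta+2)^{-1/2}$, which is smaller than $\kappa(\beta+1)$ and hence than $\rho$. Near $z=0$,
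\[
\Phi_2(z;\lambda_*e^\Delta,b)=e^{b(\tilde w-w)}G_2(\tilde z).
\]
The right-hand side is analytic on $|z|\le e^{-t}$, where $|\tilde z|\le e^{-t(1-o(1))}$. Lemma~\ref{l:jet} and \eqref{e:pars} thus give $\log A_2\le(2\sqrt{\beta+2}+o(1))\sqrt{\tau m}$. Together with Lemma~\ref{l:jet}, the two inequalities for $\rho$ now imply
\begin{equation}\label{e:dom}
A_0=o(\eps_mA_1),\qquad \eps_mA_2=o(A_1).
\end{equation}
Let $\zeta=\lambda_*e^\Delta\in V_m$. Since $\partial_\Delta\Phi_j=\Phi_{j+1}$, Taylor's formula on the segment from $\Delta$ to $0$ gives
\[
\|\Phi_1-G_1\|_m\le\eps_mA_2,\qquad \|\Phi_0-\Delta\Phi_1-G_0\|_m\le\eps_m^2A_2 .
\]
The first estimate shows that $\|\Phi_1\|_m=A_1(1+o(1))$, which proves \eqref{e:norm}. Finally, $\mathcal R_{m,b}(\zeta)=\lambda_*e^{\Delta'}$ with
\[
|\Delta'|=\frac{|\langle\Delta\Phi_1-\Phi_0,\Phi_1\rangle_m|}{\|\Phi_1\|_m^2}\le\frac{A_0+\eps_m^2A_2}{A_1(1+o(1))}=o(\eps_m),
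\]
by \eqref{e:dom}. Since $\eps_{m+1}/\eps_m\to1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The set $\Sigma_f$ is finite. By Lemma~\ref{l:exp}, we can choose $\ell_0$ so that $\sigma_\ell>2$ at each of its points for all $\ell\ge\ell_0$. By \eqref{e:strip}, there is $B'>0$ with
\begin{equation}\label{e:glob}
|D^\ell F(\lambda)|\le C\dist(\lambda,\Sigma_f)^{-B'},\qquad|\lambda|<M .
\end{equation}
Cauchy's estimate gives $k^\ell|u_k|M^k\le Ck^{B'}$. Consequently,
\begin{equation}\label{e:tail}
\sum_{k>n}k^\ell|u_k|r_n^k\to0,\qquad r_n=M(1-n^{-1/2}).
\end{equation}
At any point of $\Sigma_f$, \eqref{e:AH} provides real numbers $x_n\le\frac12\log n$ with $|h_\ell(x_n)|=n^{\sigma_\ell/2+o(1)}$. This exceeds $2n$ for large $n$, and the corresponding $\lambda$ has modulus at most $r_n$. By \eqref{e:tail}, the point $\zeta_n^0$ exists, $|\zeta_n^0|\le r_n$, and $|D^\ell F(\zeta_n^0)|\ge n-1$. Then \eqref{e:glob} gives
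\begin{equation}\label{e:start}
\dist(\zeta_n^0,\Sigma_f)\le Cn^{-1/B'} .
\end{equation}

Splitting the integers into finitely many subsequences, we may assume that the point $\lambda_*\in\Sigma_f$ closest to $\zeta_n^0$ is fixed. For every $\rho$, \eqref{e:start} shows that $\zeta_n^0\in V_{\lceil\log n\rceil}$ for large $n$. Proposition~\ref{p:step} with $b=b_*=0$ and $\beta=\sigma$ then gives $\zeta_n^1\in V_n$, and \eqref{e:norm} gives $b_n\to\sigma$.

We apply the proposition again, now with $b=b_n$, $b_*=\sigma$, and $\beta=0$. For each $\rho\in(\kappa(1),2)$, it shows that $\hat\lambda_n\in V_n$ for large $n$. Letting $\rho\uparrow2$ completes the proof.
\end{proof}

\subsection{Optimality}

We call a chart \emph{wide} if its image contains the closure of $U$ and a quadratic domain. For example, $\tau(s-1)$ is wide when $\tau>2\log2$.

\begin{Theorem}[The rate cannot be improved]\label{t:low}
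Let $\psi$ be a wide chart of slope $\tau$, and let $T_n:\C^{n+1}\to\C$ be arbitrary maps. There is a scalar pencil $\iota$ with a unique nearest spectral value $\lambda_*$, which is tempered and compatible with $\psi$, such that
\[
|T_n(\iota_0,\ldots,\iota_n)-\lambda_*|\ge\exp\big(-(2+o(1))\sqrt{\tau n}\,\big)
\]
along a sequence $n\to\infty$.
\end{Theorem}
\begin{proof}
For $\zeta>0$ and $g$ analytic in the unit disk with $\|g-1\|_\infty\le\frac12$, define a pencil by
\[
\iota(\zeta\varphi(z))=e^{-w/2}g(z),\qquad w=\psi(s).
\]
Since $\psi$ is univalent and wide, $\iota^{-1}$ is analytic on $|\lambda|\le\zeta$ except at $\zeta$, where it is unbounded. Thus $\Sigma=\{\zeta\}$, and $\zeta$ is tempered and compatible with $\psi$, with $B=\frac12$.

Fix such a pair $(\zeta,g)$ and $\rho>2$. Let $\Delta=e^{-\rho\sqrt{\tau n}}$, and apply Lemma~\ref{l:shift} with $m=n$ and $\gamma=1$. We obtain
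\[
\iota(\zeta e^\Delta\varphi(z))=e^{-w/2}\tilde g(z),\qquad \tilde g(z)=e^{(w-\tilde w)/2}g(\tilde z).
\]
On $|z|\le e^{-t}$ we have $|\tilde g-g|\le e^{-(\rho-1+o(1))\sqrt{\tau n}}$, since $g'=O(1/t)$ between $z$ and $\tilde z$. Let $p$ be the Taylor polynomial of degree $n$ of $\tilde g-g$. As $nt=\sqrt{\tau n}$, Cauchy's estimate gives
\[
\|p\|_\infty\le(n+1)e^{-(\rho-2+o(1))\sqrt{\tau n}}\to0 .
\]
By construction, the pairs $(\zeta,g)$ and $(\zeta e^\Delta,g+p)$ define pencils with the same coefficients $\iota_0,\ldots,\iota_n$.

We now iterate, starting from $(\zeta_0,g_0)=(1,1)$ and $\Delta_0=1$. At stage $i\ge1$, perturb $(\zeta_{i-1},g_{i-1})$ as above with $\rho=2+1/i$. Choose $n=n_i$ larger than all earlier indices, and so large that $\|p\|_\infty\le2^{-i-1}$ and $\Delta_i:=\Delta\le\Delta_{i-1}/10$. The two pairs give the same value of $T_{n_i}$, and their spectral values differ by an amount between $\Delta_i$ and $2\Delta_i$. Let $(\zeta_i,g_i)$ be one of them whose spectral value has distance at least $\Delta_i/2$ from that value of $T_{n_i}$.

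The pairs converge uniformly to a pair $(\lambda_*,g)$ with $\|g-1\|_\infty\le\frac12$. Stages after the $i$-th preserve $\iota_0,\ldots,\iota_{n_i}$, and so does the limit. They move the spectral value by at most $2\Delta_i/9$ in total. The error of $T_{n_i}$ for the limiting pencil is therefore at least $\Delta_i/4$.
\end{proof}

\section{Implementation without a priori knowledge}\label{s:4}

The passage from $(k^{\ell+j}u_k\zeta^k)_{k\le m}$ to the coefficients of $\Phi_j$ is multiplication by a triangular matrix that depends only on $\varphi$ and $b$. A sweep therefore costs $O(Nn^3)$ arithmetic operations. We now show that the chart and the integer $\ell$ can be selected from the iterates.

Let $P_{m,L}$, $\zeta^0_{m,L}$, and $\hat\lambda_{m,L}$ be the quantities computed from $u_0,\ldots,u_m$ with $\psi=\psi_L$ and $\ell=L$. We say that a pair $(L,K)$ of positive integers \emph{survives until $n$} if these quantities are defined for $K\le m\le n$ and satisfy:
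\begin{itemize}
\item[(a)] some set of at most $K$ points meets every disk $|\lambda-\hat\lambda_{m,L}|\le e^{-\sqrt m/K}$ with $K\le m\le n$;
\item[(b)] $|\hat\lambda_{m,L}-\zeta^0_{m,L}|\le m^{-1/K}$ for $K\le m\le n$;
\item[(c)] $|P_{m',L}(\zeta^0_{m,L})-P_{m,L}(\zeta^0_{m,L})|\le1$ for $K\le m\le m'\le n$.
\end{itemize}
Fix an enumeration of all pairs. Set $\lambda_n^\sharp=\hat\lambda_{n,L}$ for the first pair that survives until $n$, or $\lambda_n^\sharp=0$ if this is undefined. Pairs with $K>n$ survive trivially, so the search is finite.

\begin{Theorem}[Convergence without parameters]\label{t:free}
Assume that all points of $\Sigma$ are tempered and that $\Sigma_f\neq\emptyset$. There is $c=c(\iota,f)>0$ such that $\dist(\lambda_n^\sharp,\Sigma)\le e^{-c\sqrt n}$ for all large $n$.
\end{Theorem}
\begin{proof}
Take $L$ large and then $K$ large. By Lemma~\ref{l:chart}, Theorem~\ref{t:main}, \eqref{e:tail}, and \eqref{e:start}, the pair $(L,K)$ survives forever, with $\Sigma$ as the set in (a). A pair that fails once fails at all later times. The selected pair is therefore eventually constant, and it survives forever. Denote it again by $(L,K)$.

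By (c), the partial sums of $D^LF$ at $\zeta^0_{m,L}$ are bounded, so $|\zeta^0_{m,L}|\le M$. From index $m$ on, they lie within distance $1$ of a vector of length at least $m$. Abel summation gives
\[
\liminf_{r\uparrow1}|D^LF(r\zeta^0_{m,L})|\ge m-1 .
\]
Hence all accumulation points of $\zeta^0_{m,L}$ lie in $\Sigma$. By (b), the same holds for $\hat\lambda_{m,L}$, and this sequence is bounded. By compactness, a single set of at most $K$ points meets the disks in (a) for all $m\ge K$. A point of this set outside $\Sigma$ lies in only finitely many of them. The claim follows with $c=1/K$.
\end{proof}

\section{Examples with algebraically decaying coefficients}\label{s:5}

\paragraph{Thresholds of Schr\"odinger operators.} Consider $\lambda v=v_{xx}-V(x)v$, with $V$ real and continuous on $\R$. We assume that for large real $\xi$,
\begin{equation}\label{e:V}
e^{2\xi}V(\pm e^\xi)=\nu_\pm^2-\tfrac14+q_\pm(\xi),\qquad\nu_\pm>0,
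\end{equation}
where $q_\pm$ is analytic and $O(e^{-\eps\Re\xi})$ in a quadratic domain, for some $\eps>0$. An example is $V=a(1+x^2)^{-\alpha}$ with $a\in\R$ and any real $\alpha>1$.

For $\lambda=0$ there are real solutions $v^0_\pm\sim|x|^{1/2-\nu_\pm}$ as $x\to\pm\infty$. For $\lambda\notin(-\infty,0]$, let $v_\pm$ be nontrivial solutions that decay at $\pm\infty$. We take a reference point $\lambda_0\notin(-\infty,0]$ that is not an eigenvalue. The columns of $\iota$ are the Cauchy data of $v_\pm$ at $x=0$. Each is normalized by a fixed linear functional that vanishes neither on the data at $\lambda_0$ nor on the data of $v^0_\pm$.

\begin{Proposition}[Tempered thresholds]\label{p:V}
Assume \eqref{e:V}. Assume also that either $v^0_\pm$ are linearly independent, or they are linearly dependent and $\nu_\pm>1$. If $0$ is a nearest spectral value to $\lambda_0$, then it is tempered.
\end{Proposition}
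\begin{proof}
We treat $v_+$ and drop the index. With $x=e^\xi$, $v=x^{1/2}y$, and $\lambda=e^{-2\eta}$, the equation becomes
\[
y''=\big(\nu^2+q(\xi)+e^{2(\xi-\eta)}\big)y .
\]
The coordinate in Definition~\ref{d:temp} is $w=2\eta+\log\lambda_0$, so we may work with quadratic domains in $\eta$. Fix $\theta\in(0,1)$ and put $X=\theta\Re\eta$. All limits below are taken as $\eta\to\infty$ in a sufficiently small quadratic domain.

The Bessel function $k(r)=K_\nu(e^r)$ is positive and solves $k''=(\nu^2+e^{2r})k$. It satisfies $k'/k\le-\nu$, and $e^{\nu r}(k,k')\to c_\nu(1,-\nu)$ as $r\to-\infty$, with $c_\nu>0$. We set $y(\eta+r)=c_\nu^{-1}e^{-\nu\eta}k(r)\mu(r)$, where
\[
\mu(r)=1+\int_r^\infty\Gamma(r,r')q(\eta+r')\mu(r')\,dr',\qquad\Gamma(r,r')=\int_r^{r'}\frac{k(r')^2}{k(r'')^2}\,dr''.
\]
Here $0\le\Gamma\le1/(2\nu)$ and $|\partial_r\Gamma|\le1$. Picard iteration gives a solution that is analytic in $\eta$, with $(\mu,\mu')\to(1,0)$ uniformly for $r\ge X-\Re\eta$. It represents the decaying solution for real $\eta$, and hence for $|\Im\eta|<\pi/2$ by the identity theorem. At $\xi=X+i\Im\eta$, we find
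\[
Y:=e^{\nu\xi}(y,y')\to(1,-\nu).
\]

The constant part of the linear system for $Y$ has eigenvalues $0$ and $2\nu$, and kernel spanned by $(1,-\nu)$. Its propagator is bounded along paths on which $\Re\xi$ does not increase. The vertical segment from $X+i\Im\eta$ to $X$ has length at most $(\Re\eta)^2$, and on it $q+e^{2(\xi-\eta)}$ is exponentially small in $\Re\eta$. By Gronwall's inequality, $Y\to(1,-\nu)$ also at $\xi=X$. The vector $Y^0$ associated with $v^0_+$ has the same limit there.

On a real interval $[\xi_0,X]$ with $\xi_0$ large and fixed, $q$ is bounded in $L^1$ and $e^{2(\xi-\eta)}$ tends to zero in $L^1$. Gronwall's inequality gives $Y-Y^0\to0$ uniformly on this interval. By continuous dependence on $[0,e^{\xi_0}]$, the Cauchy data of $v_+$ at $0$ converge to those of $v_+^0$. They are analytic in $\eta$, and the same statements hold for $v_-$.

If $v^0_\pm$ are independent, then $\iota$ tends to an invertible matrix, and we are done. Otherwise, rescale so that $v^0_+=v^0_-=v^0$, and choose $\theta>1/\nu_\pm$. The Wronskian $W(a,b)=ab'-a'b$ satisfies
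\[
\partial_xW(v^0,v_\pm)=\lambda v^0v_\pm,\qquad W(v^0,v_\pm)|_{x=\pm e^X}=o(e^{-2\nu_\pm X})=o(|\lambda|).
\]
Since $v^0\in L^2$, the uniform convergence above gives
\[
W(v^0,v_\pm)|_{x=0}=\mp\lambda\Big(\int_{\pm x>0}(v^0)^2\,dx+o(1)\Big).
\]
Expanding the data of $v_\pm$ in a basis that contains the data of $v^0$, we conclude that
\begin{equation}\label{e:W}
W(v_-,v_+)=-\lambda\Big(\int_\R(v^0)^2\,dx+o(1)\Big).
\end{equation}
Thus $\iota^{-1}$ is analytic and $O(1/|\lambda|)$ in a quadratic domain.
\end{proof}

\paragraph{Pulses with algebraic tails.} For every real $p>1$, the equation $v_t=v_{xx}-v^p+v^{2p-1}$ has the stationary pulse
\[
v_*(x)=\left(\frac{p+1}{2p}+\frac{(p-1)^2}{2(p+1)}x^2\right)^{-1/(p-1)} .
\]
The linearization has the rational potential $V=pv_*^{p-1}-(2p-1)v_*^{2p-2}$, which satisfies \eqref{e:V} with
\[
\nu_\pm=\frac{3p+1}{2(p-1)}>\frac32 .
\]
Both $v^0_\pm$ are multiples of $v_*'$. By \eqref{e:W}, for small $\lambda_0>0$ the unique nearest spectral value is $0$, and $|\iota^{-1}|$ is of order $1/|\lambda|$ there. Proposition~\ref{p:V} shows that Theorems~\ref{t:main} and~\ref{t:free} apply.

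This spectral value is not a branch pole of order two, since $\iota^{-1}$ grows too fast. It is not a pole either. Otherwise the line spanned by $v_+$ would be single-valued near $0$, whereas its limits on the two sides of the negative axis are spanned by independent solutions, asymptotic to $e^{\mp i\sqrt{|\lambda|}x}$. None of the three convergence results in \cite{S} covers this example.

\section{Summary and outlook}\label{s:6}

The inverse power iterates at a single reference point determine a nearest spectral value with root-exponential accuracy whenever the nearest spectral values are tempered. For a wide chart of slope $\tau$, the best possible exponent on the class of compatible pencils is $2\sqrt{\tau n}$ to leading order, and two sweeps of Rayleigh steps attain it.

The lower bound concerns this whole class and a single expansion point. It does not exclude faster convergence on smaller classes or with restarts, and we have not shown that the extremal pencils arise from differential equations. Our results are asymptotic and assume exact arithmetic. The charts $\psi_L$ were chosen for ease of proof and have very small slopes, and we report no numerical experiments. It would be useful to find efficient charts, to quantify the effect of rounding and discretization, and to obtain sharp rates for coefficients whose algebraic tails are not analytic.

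\end{document}
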